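# LAPLACE ESTIMATION FOR ORDINAL DATA WITH MANY LATENT FACTORS: A SHARP THRESHOLD AND ITS REMOVAL

Claude

*Autonomous unpublished manuscript*

The association between groups of ordinal variables, such as forecasts and realized market movements, can be measured by the correlations of one Gaussian factor per group. We study the Laplace approximated maximum likelihood estimator in the cumulative logit model with $n$ observations and $m$ groups of $p$ variables, where $m$ may diverge. We assume that $n$ and $p$ grow polynomially in each other, that $m\le n^{1/2-\nu}$ for some $\nu>0$, that thresholds and loadings lie in a fixed compact set of nondegenerate values, and that the latent covariance matrix and its inverse have bounded absolute row sums. The criterion is maximized globally over a compact set. Under a generic skewness condition, the estimated correlation matrix is consistent in spectral norm if and only if $m=o(p^2)$, and it becomes asymptotically singular at an explicit threshold. Moving the Laplace determinant inside the maximization over the latent scores removes this threshold. When $n\le p^{4-\nu}$, both estimators of each correlation are asymptotically normal about the true value, with the variance attained when the factors are observed. For the Laplace estimator the exponent 4 cannot be increased.

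*Key words and phrases.* Latent variable, ordinal data, LAMLE, diverging number of factors, extended variational approximation.

**1. Introduction.** An investor who receives ordinal forecasts for several markets wants to know how closely they follow the outcomes. Huber, Scaillet and Victoria-Feser (2009) attach one latent factor to the forecasts and another to the outcomes. They estimate the correlation of the two with the Laplace approximated maximum likelihood estimator (LAMLE) of Huber, Ronchetti and Victoria-Feser (2004). Their Propositions 2 and 3 concern a model of fixed dimension. They state that the LAMLE converges to the maximizer of the expected approximate log-likelihood, and that it is asymptotically normal about that point if the point is interior and the Hessian is nonsingular.

That maximizer need not be the true parameter. Moreover, a comparison of many forecasters and many asset classes requires many factors, and this is the situation in which quadrature is too costly and the Laplace approximation is most attractive. We therefore ask how many factors the LAMLE can handle.

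We consider $m$ factors with $p$ variables each and estimate all thresholds, loadings and correlations. Under the boundedness and growth assumptions (A1) and (A2) below, we obtain three results.

First, while $m$ is below a threshold of order $p^2$, the estimated latent covariance matrix carries a rank-one bias $-dd^\top/p^2$, where $d$ is an explicit vector of skewness coefficients. The entries of this bias are small, but its norm is of order $m/p^2$ when $|d|^2$ is of order $m$. In that case the estimated correlation matrix degenerates once the threshold is reached.

Second, a small change in the criterion gives consistency with no further restriction on $m$.

Third, for $n\le p^{4-\nu}$ both estimators are asymptotically normal about the true parameter. This allows $m$ to be any power of $p$ below 2. Interiority and nonsingularity are proved, not assumed.

All our results require $p\to\infty$. They say nothing about fixed $p$, or about $m$ beyond $\sqrt n$.

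Section 2 describes the model and Section 3 reviews earlier work. Section 4 states the results, and Section 5 computes the threshold in an example. The proofs are collected in the supplement that follows.

**2. A latent factor model for many groups of ordinal variables.** We observe $n$ independent copies of $Z=(Z_{aj})$, $a\le m$, $j\le p$, whose entries take values in $\{1,\dots,q\}$ for a fixed $q\ge2$. Given a latent vector $F\sim N_m(\mu,\Sigma)$, the entries are independent and
$$P[Z_{aj}\le s\mid F]=\Psi(\alpha_{ajs}+\beta_{aj}F_a),\qquad s<q,\tag{1}$$
where $\Psi$ is the logistic distribution function. Write $\lambda_{aj}=(\alpha_{aj1},\dots,\alpha_{aj,q-1},\beta_{aj})$, $\Omega=\Sigma^{-1}$, $\eta=\Omega\mu$ and $\theta=(\lambda,\eta,\Omega)$. The association measures are the entries $\rho_{ab}$ of the correlation matrix $R$ of $\Sigma$.

The location and scale of each factor must be fixed. We impose
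$$p^{-1}\sum_j\alpha_{aj1}=0,\qquad p^{-1}\sum_j\beta_{aj}=1,\qquad a\le m.\tag{2}$$
This is a reparametrization of the model with standardized factors. It changes neither $R$ nor the criteria of Section 4.

We use $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the largest absolute entry of a vector or matrix. The largest absolute row sum is $\|\cdot\|_\infty$; for a symmetric matrix it dominates the spectral norm. Fix $B>1$ and let
$$\Lambda=\{(\alpha_1,\dots,\alpha_{q-1},\beta):\ |\alpha_s|\le B,\ \alpha_{s+1}-\alpha_s\ge 1/B,\ 1/B\le\beta\le B\}.$$
The parameter set $\Theta$ is defined by (2) together with
$$\lambda_{aj}\in\Lambda,\qquad|\eta|_\infty\le\log p,\qquad\|\Omega\|_\infty\le\log p,\qquad\Omega\succeq \mathrm{Id}/\log p.$$
It is compact and convex. True values carry the index 0 and may depend on $p$. We let $p\to\infty$ under the following assumptions.

**(A1)** The $\lambda^0_{aj}$ lie in a fixed compact subset of the interior of $\Lambda$, and $|\mu_0|_\infty$, $\|\Sigma_0\|_\infty$ and $\|\Omega_0\|_\infty$ are bounded.

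**(A2)** For a fixed $\nu\in(0,1/2)$, we have $p^\nu\le n\le p^{1/\nu}$ and $2\le m\le n^{1/2-\nu}$.

The notation $x\prec y$, or $x=O_\prec(y)$, means that $|x|_\infty\le\omega_py$ for a deterministic sequence $\omega_p=p^{o(1)}$. The bound holds simultaneously for all indices and parameter values concerned, and with probability tending to one when it involves the sample. We put $\varepsilon=n^{-1/2}+p^{-1/2}$. The letters $c$ and $C$ denote positive constants.

**3. Relationship with earlier work.** The rates of Laplace and adaptive quadrature estimators have been studied for a fixed number of latent variables [Bianconcini (2014), Bilodeau, Stringer and Tang (2022)]. In a binomial model with one latent variable and one parameter, Ogden (2017) finds a score error of order $p^{-2}$ and deduces validity when $n=o(p^4)$. The exponent 4 in Proposition 2 is thus hers in the simplest case.

The closest result with a growing number of parameters is that of Cui and Xu (2026), who treat the exact marginal likelihood. They allow general loading matrices and non-Gaussian factors, which we do not. Their number of factors is fixed, and their condition for asymptotic normality requires $n=o(p^2)$.

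A different literature concerns the value of a Laplace integral of growing dimension [Shun and McCullagh (1995), Ogden (2021), Katsevich (2024), Katsevich and Katsevich (2026)]. In our model with independent factors, the error in one log-likelihood is a sum of $m$ terms, each typically of order $1/p$. Accuracy of the integral therefore suggests the condition $m=o(p)$. We show that the estimator remains consistent up to $m=o(p^2)$. We know of no earlier result identifying this threshold.

The modified criterion is not ours. It is the extended variational approximation (EVA) of Korhonen et al. (2023), a form of delta method variational inference [Braun and McAuliffe (2010), Wang and Blei (2013)]. Our contribution is to prove that it is consistent in a range where the LAMLE is not.

**4. Estimation and asymptotic properties.** Let $\ell_{aj}(\lambda_{aj},x)$ be the log-probability of the observed $Z_{aj}$ when $F_a=x$. Primes denote derivatives in $x$, and dots denote derivatives in $\lambda_{aj}$. Put $L_a=\sum_j\ell_{aj}$, $D_a=-L_a''$ and, for $f\in\mathbb R^m$,
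$$h(\theta,f)=\sum_aL_a(f_a)-\tfrac12(f-\mu)^\top\Omega(f-\mu)+\tfrac12\log\det\Omega,$$
$$D=\operatorname{diag}(D_a(f_a)),\qquad H=\Omega+D,\qquad\Phi(\theta,f)=h(\theta,f)-\tfrac12\log\det H.$$
The LAMLE $\hat\theta$ is any maximizer over $\Theta$ of the sample sum of $\Phi(\theta,\arg\max_fh(\theta,f))$. The EVA estimator $\theta^\dagger$ is any maximizer over $\Theta$ of the sample sum of $\max_f\Phi(\theta,f)$. This is the EVA criterion after maximization over the variational covariance matrix.

At the true parameter, define
$$I_a(x)=-p^{-1}E[L_a''(x)\mid F_a=x],\qquad\kappa_a(x)=p^{-1}E[L_a'''(x)\mid F_a=x],$$
$$d_a=E\left[\frac{\kappa_a(F_a)}{2I_a(F_a)^2}\right],\qquad\tau=\frac{d^\top\Omega_0d}{p^2}.\tag{3}$$
The $d_a$ are bounded. Hence $\tau$ has the exact order $m/p^2$ under the skewness condition $|d|^2\ge cm$, which is discussed in Section 5.

PROPOSITION 1 (Consistency). *Assume (A1) and (A2). Then $\hat\lambda-\lambda^0\prec\varepsilon$ and $\lambda^\dagger-\lambda^0\prec\varepsilon$. Moreover:*

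(i) *If $m=O(p^2)$ and $\limsup\tau<1$, then $\hat\mu-\mu_0\prec\varepsilon$ and*
$$\|\hat\Sigma-\Sigma_0+p^{-2}dd^\top\|_\infty\prec p^{-1/2}+mn^{-1/2}.$$

(ii) *If $|d|^2\ge cm$ and $\liminf\tau\ge1$, the smallest eigenvalue of $\hat R$ tends to zero in probability.*

(iii) *With no further condition, $\mu^\dagger-\mu_0\prec\varepsilon$ and $\|\Sigma^\dagger-\Sigma_0\|_\infty\prec p^{-1/2}+mn^{-1/2}$.*

*In particular, $R^\dagger$ is consistent in spectral norm. If $|d|^2\ge cm$, then $\hat R$ is consistent in spectral norm if and only if $m=o(p^2)$.*

Let $P_n$ and $\operatorname{Cov}_n$ denote the sample mean and covariance. Let $r_{ab}$ be the sample correlation of the unobserved factors $F_a$ and $F_b$. Put $\dot\ell^0_{aj}=\dot\ell_{aj}(\lambda^0_{aj},F_a)$ and $N_{aj}=E[\dot\ell^0_{aj}\dot\ell^{0\top}_{aj}]$.

PROPOSITION 2 (Asymptotic normality). *Assume (A1), (A2) and the conditions of Proposition 1(i). With $\varrho=n^{-1}+(np)^{-1/2}+p^{-2}$,*
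$$\hat\rho_{ab}-r_{ab}\prec\varrho,\qquad\hat\lambda_{aj}-\lambda^0_{aj}-N_{aj}^{-1}P_n\dot\ell^0_{aj}\prec\varrho.\tag{4}$$
*The estimator $\theta^\dagger$ satisfies (4) under (A1) and (A2) alone.*

*If (A1) and (A2) hold and $n\le p^{4-\nu}$, then for any deterministic indices $a\ne b$ and $j$,*
$$\sqrt n\,(\tanh^{-1}\hat\rho_{ab}-\tanh^{-1}\rho^0_{ab})\xrightarrow{d}N(0,1),\qquad\sqrt n\,N_{aj}^{1/2}(\hat\lambda_{aj}-\lambda^0_{aj})\xrightarrow{d}N(0,\mathrm{Id}),$$
*and the same limits hold for $\theta^\dagger$.*

These are the limit laws of maximum likelihood with observed factors. In this regime they justify the Fisher transformation intervals used by Huber, Scaillet and Victoria-Feser (2009).

The last result concerns the hypothesis of no predictive ability, under which the forecast factors are independent of the market factors. Write $\sigma_a^2=\Sigma_{0,aa}$.

PROPOSITION 3 (Testing for association). *Assume (A1) and (A2). Suppose that $\Sigma_0$ is block diagonal for a partition $\mathcal A\cup\mathcal B$ of the factors, and let $a\in\mathcal A$, $b\in\mathcal B$. Then $\rho^\dagger_{ab}-r_{ab}\prec\varepsilon n^{-1/2}$, so that $\sqrt n\rho^\dagger_{ab}\xrightarrow{d}N(0,1)$. Under the conditions of Proposition 1(i),*
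$$\hat\rho_{ab}=r_{ab}-\frac{d_ad_b}{\sigma_a\sigma_bp^2}+O_\prec\big(\varepsilon(n^{-1/2}+p^{-2})\big).\tag{5}$$

Suppose that (5) applies and that $|d_ad_b|\ge c$. The two-sided test comparing $\sqrt n\hat\rho_{ab}$ with a normal quantile then has the correct asymptotic level if and only if $n=o(p^4)$. Its level tends to one if $n/p^4\to\infty$. The test based on $\rho^\dagger_{ab}$ has the correct asymptotic level throughout (A2).

**5. An example.** Take binary variables with $\alpha^0_{aj1}=0$ and $\beta^0_{aj}=1$, and independent $N(\mu,\sigma^2)$ factors. Then $1/I_a(x)=2+2\cosh x$ and $\kappa_a=-I_a'$, so $d_a=e^{\sigma^2/2}\sinh\mu$. For $\mu\ne0$, the threshold $\tau=1$ is
$$m=\frac{\sigma^2e^{-\sigma^2}}{\sinh^2\mu}\,p^2.$$

For any $q$ and any thresholds and loadings in $\Lambda$, formula (6) below gives $\kappa_a(x)>0$ for large $x$. As a function of $\mu_{0a}$, the coefficient $d_a$ is therefore the Gaussian convolution of a nonzero continuous function of at most exponential growth. It is analytic and not identically zero, so its zeros are isolated. This is the sense in which the skewness condition is generic. For instance, if all variables share one fixed $\lambda$ and all factors share one fixed mean and variance, it holds except at isolated values of that mean.

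## SUPPLEMENT: TECHNICAL DEVELOPMENTS AND PROOFS

We treat both estimators together and write $\hat\theta$ for either. Set $\chi=0$ for the LAMLE and $\chi=1$ for EVA. Let $f=f(\theta,Z)$ be the point at which $\Phi$ is evaluated, and let $u=\lambda-\lambda^0$ and $v_a=1/I_a$. Unless an argument is shown, $v_a$, $I_a$ and $\kappa_a$ are evaluated at $F_a$.

**S.1. Preliminary bounds.** We have $\Psi(x)-\Psi(y)=\Psi(x)\Psi(-y)(1-e^{y-x})$. With $\alpha_0=-\infty$ and $\alpha_q=\infty$, the log-probability of category $s$ is thus
$$\ell=\log\Psi(\alpha_s+\beta x)+\log\Psi(-\alpha_{s-1}-\beta x)+\log(1-e^{\alpha_{s-1}-\alpha_s}).\tag{6}$$
It is concave in $\lambda$. Uniformly over $\Lambda$, each derivative in $x$ is bounded, each partial derivative in $(\lambda,x)$ grows at most polynomially in $x$, and
$$-\ell''\ge ce^{-B|x|},\qquad|\ell'''|\le B|\ell''|.$$

Put $g_a=\frac12(H^{-1})_{aa}L_a'''(f_a)$, so that $g=-\frac12\nabla_f\log\det H$. Since $H\succeq D$, we have $(H^{-1})_{aa}\le1/D_a$ and $|g_a|\le B/2$. The point $f$ solves
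$$L_a'(f_a)+(\eta-\Omega f)_a+\chi g_a=0.\tag{7}$$

Let $\xi_{ak}$ be $p^{-1}L_a^{(k)}(\lambda^0,F_a)$ minus its conditional mean given $F$, and let $T=(\log p)^{2/3}$. For one draw $(F,Z)$, let $\mathcal G$ be the event on which:

- $|F|_\infty\le T$;
- $|\xi_{ak}|\le p^{-1/2}\log p$ for all $a$ and $1\le k\le4$;
- in each group, the frequency of each category is within $p^{-1/2}\log p$ of its conditional mean.

By Gaussian tails and Hoeffding's inequality, $\mathcal G$ fails with probability smaller than any power of $1/p$. The same holds conditionally on any $F$ with $|F|_\infty\le T$. We may thus assume that all $n$ draws lie in $\mathcal G$. We write $P$ for expectation over a new draw conditioned on $\mathcal G$, with $\theta$ held fixed. For variables with polynomially bounded second moments, $P$ and $E$ differ by less than any power of $1/p$.

LEMMA 1. *On $\mathcal G$, we have $|f|_\infty\le2B^2T$ for all $\theta\in\Theta$ and large $p$. On any cube $[-CT,CT]^m$,*
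$$D_a/p\prec1,\qquad p/D_a\prec1,\qquad\|H^{-1}\|_\infty\prec p^{-1},\qquad\|H^{-1}-D^{-1}\|_\infty\prec p^{-2}.$$

PROOF. At $x=2B^2T$, (6) gives $\ell'\le Ce^{-2BT}$ for category 1 and $\ell'\le-c$ for the other categories. The latter have total frequency at least $ce^{-BT}$. Hence $L_a'(2B^2T)\le-cpe^{-BT}$, and symmetrically $L_a'(-2B^2T)\ge cpe^{-BT}$.

By (7), $f$ maximizes the strictly concave function $x\mapsto h(\theta,x)+\chi g(f)^\top x$. On the cube of radius $2B^2T$, the terms of its gradient other than $L_a'$ are $O(T\log p)$. The gradient therefore points inward on every face, and the maximizer is inside the cube. The other bounds follow from $e^{CT}=p^{o(1)}$ and
$$H^{-1}=\sum_{k\ge0}(-D^{-1}\Omega)^kD^{-1}.\qquad\square\tag{8}$$

**S.2. The estimating equations.** Define
$$\delta=(1-\chi)H^{-1}g,\qquad G=f+\delta,\qquad M=GG^\top-\delta\delta^\top+H^{-1}.$$
By Lemma 1, $\delta\prec1/p$. For $\chi=0$, $G$ is the skewness-corrected mode of Tierney, Kass and Kadane (1989).

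The gradient of the criterion for one observation is $\partial_\theta\Phi+\delta^\top\partial_\theta\nabla_fh$. For $\chi=0$ this follows by implicit differentiation of (7). For $\chi=1$ the maximization is joint in $\theta$ and the latent scores, so first-order conditions may be taken with the scores frozen. The component for $\lambda_{aj}$ is
$$s_{aj}=\dot\ell_{aj}(f_a)+\delta_a\dot\ell'_{aj}(f_a)+\tfrac12(H^{-1})_{aa}\dot\ell''_{aj}(f_a).\tag{9}$$

Let $\bar G=P_nG$ and $\Gamma=P_nM-\bar G\bar G^\top$, with $G$ and $M$ frozen at $\hat\theta$. At $\hat\theta$, the mean gradient in $(\eta,\Omega)$ equals that of
$$\begin{aligned}Q(\eta,\Omega)&=\eta^\top\bar G-\tfrac12\operatorname{tr}(\Omega P_nM)-\tfrac12\eta^\top\Omega^{-1}\eta+\tfrac12\log\det\Omega\\&=\tfrac12\log\det\Omega-\tfrac12\operatorname{tr}(\Omega\Gamma)-\tfrac12(\mu-\bar G)^\top\Omega(\mu-\bar G).\end{aligned}$$
This function is concave and the constraints on $(\eta,\Omega)$ are convex. The first-order conditions therefore imply that
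$$(\hat\eta,\hat\Omega)\text{ maximizes }Q\text{ under the constraints of }\Theta.\tag{10}$$

**S.3. Localization of the thresholds and loadings.**

LEMMA 2. *At $\hat\theta$, we have $u\prec\varepsilon$.*

PROOF. *Step 1.* Fix $a$, and obtain $\theta^*\in\Theta$ from $\hat\theta$ by replacing the $\hat\lambda_{aj}$ of group $a$ with their true values. We claim that the criterion of each observation at $\theta^*$, minus its value at $\hat\theta$, is at least
$$L_a(\lambda^0,F_a)-L_a(\hat\lambda,f_a)-O_\prec(1).\tag{11}$$

Let $f^\circ$ be $f$ with its $a$th coordinate replaced by $F_a$. The Gaussian term of $h$ differs by $O_\prec(1)$ between $f$ and $f^\circ$. A change in $D_a$ alone changes $\log\det H$ by $O_\prec(1)$, because the derivative lies in $[0,1/D_a]$. Evaluating $\Phi(\theta^*,f^\circ)$ proves (11) for $\chi=1$.

For $\chi=0$, let $f^*$ be the mode under $\theta^*$, so that $h(\theta^*,f^*)\ge h(\theta^*,f^\circ)$. Subtracting the equations (7) for $b\ne a$ gives
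$$\sum_{b\ne a}|f_b^*-f_b|\prec p^{-1}\sum_b|f^*_b-f_b|.$$
The left-hand side is therefore $O_\prec(1/p)$. Since $|g_b|\le B/2$, these coordinates change $\log\det H$ by $O_\prec(1/p)$, and (11) follows.

*Step 2.* We use the standard likelihood ratio argument in Hellinger distance [see, e.g., Wong and Shen (1995)]. Drop the index $a$, and let $i$ index the observations. For $\lambda\in\Lambda^p$ and $|x_i|\le2B^2T$, put
$$\mathcal R=\sum_{i,j}\{\ell_{ij}(\lambda_j,x_i)-\ell_{ij}(\lambda_j^0,F_i)\}.$$
Let $\mathcal H$ be the corresponding sum of squared Hellinger distances $\sum_s(\sqrt{\pi_s}-\sqrt{\pi^0_s})^2$ between the vectors of category probabilities. Given the factors, $Ee^{\mathcal R/2}\le e^{-\mathcal H/2}$. Thus $\mathcal R+\mathcal H\le2t$ except with probability $e^{-t}$.

A grid of mesh $1/(np)$ in $(\lambda,x)$ has log-cardinality $O((n+p)\log p)$, and each summand has Lipschitz constant $O_\prec(1)$. A union bound over the grid and the groups gives $\mathcal R+\mathcal H\le O_\prec(n+p)$ uniformly. At the fitted values, (11) and maximality give $\mathcal R\ge-O_\prec(n)$. Hence $\mathcal H\prec n+p$.

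Total variation is at most the Hellinger distance, and $1/\Psi'\prec1$ on the relevant range. For each $s<q$ we obtain
$$p^{-1}\sum_jP_n(\hat\alpha_{js}+\hat\beta_jf-\alpha^0_{js}-\beta_j^0F)^2\prec\varepsilon^2.$$
Take $s=1$, average over $j$ inside the square, and use (2). This gives $P_n(f-F)^2\prec\varepsilon^2$. The sample second-moment matrix of $(1,F)$ has eigenvalues bounded below, uniformly over the groups. Consequently
$$p^{-1}\sum_j|u_j|^2\prec\varepsilon^2.\tag{12}$$

*Step 3.* Let $\bar\ell_j(\lambda)=E\ell_j(\lambda,F)$. This function is concave and has bounded second and third derivatives. At $\lambda_j^0$ its gradient is zero and its Hessian is $-N_j\preceq-c\,\mathrm{Id}$. As $\Lambda$ is bounded,
$$|\nabla\bar\ell_j(\hat\lambda_j)|\le C|u_j|,\qquad-u_j^\top\nabla\bar\ell_j(\hat\lambda_j)\ge c|u_j|^2.$$
By (9), Step 2 and Hoeffding's inequality on a grid in $\Lambda$, we have $P_ns_j=\nabla\bar\ell_j(\hat\lambda_j)+O_\prec(\varepsilon)$.

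Fix $j$ and consider the direction
$$z_k=-u_j1_{\{k=j\}}+(u_j-C_1u_k)/p,\qquad k\le p.$$
The first term moves $\hat\lambda_j$ toward $\lambda_j^0$. The second moves $\hat\lambda_k$ toward $\lambda_k^0+u_j/C_1$, which lies in $\Lambda$ if the constant $C_1$ is large. The direction also preserves (2). It is therefore feasible, and $\sum_kz_k^\top P_ns_k\le0$. With (12) this gives $|u_j|^2\prec\varepsilon|u_j|+\varepsilon^2$. $\square$

From now on we work on $\Theta_1=\{\theta\in\Theta:|u|_\infty\le\omega_p\varepsilon\}$, with the sequence $\omega_p$ given by Lemma 2.

**S.4. Expansions uniform in the number of factors.** Entrywise error bounds would lose a factor $m$ in a row sum. To avoid this loss, we record which groups enter each term of an expansion.

The *atoms* of group $a$ are $F_a$, $v_a$, $\sqrt p\,\xi_{a1}$, $\sqrt p\,\xi_{a2}$ and the partial derivatives of the $\ell_{aj}$ at $(\lambda_{aj}^0,F_a)$. They do not depend on $\theta$. They are $O_\prec(1)$ on $\mathcal G$ and have bounded moments of every order. A *monomial* $\pi$ is a product of atoms, possibly empty. We write $b\in\pi$ if it contains an atom of group $b$.

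Let $W=\mathrm{Id}+(|\Omega_{ab}|)_{a,b}$. Denote by $\mathcal L(r)$ the class of arrays $X_a=\sum_\pi c_{a\pi}(\theta)\pi$, $a\le m$, with the following property. For some fixed $k$, all degrees and orders of differentiation are at most $k$, and uniformly on $\Theta_1$,
$$\sum_\pi|c_{a\pi}|\prec r,\qquad\sum_{\pi\ni b}|c_{a\pi}|\prec r(W^k)_{ab}.\tag{13}$$
It follows directly that $\mathcal L(r)$ is closed under addition and under multiplication by $\Omega$. The entrywise product of members of $\mathcal L(r)$ and $\mathcal L(r')$ belongs to $\mathcal L(rr')$. We call an array *local of size $r$* if on $\mathcal G$ it is within $O_\prec((np)^{-3})$ of a member of $\mathcal L(r)$.

LEMMA 3. *Let $X$ and $Y$ be local of sizes $r,r'\in[1/p,1]$. Uniformly on $\Theta_1$,*
$$(P_n-P)X_a\prec rn^{-1/2},\qquad(P_n-P)X_aY_b\prec rr'n^{-1/2},$$
$$\operatorname{Cov}_n(X_a,Y_b)\prec rr'(n^{-1/2}+V_{ab}).$$
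*Here $V=W^k(|\Sigma_{0,ab}|)_{a,b}W^k$ for a fixed $k$, so that $\|V\|_\infty\prec1$.*

PROOF. For fixed $k$ there are only polynomially many monomials. Rosenthal's inequality with arbitrarily high moments and a union bound give $(P_n-P)\pi\prec n^{-1/2}$ for all of them simultaneously. The first two bounds then follow from (13).

For the third, we claim that
$$|\operatorname{Cov}(\pi,\pi')|\le C\sum_{b\in\pi,\ b'\in\pi'}|\Sigma_{0,bb'}|.$$
If the monomials share a group, the sum is bounded below and the claim is immediate. Otherwise they are independent given $F$, and their conditional means are functions of two disjoint subvectors of $F$. The maximal correlation of two jointly Gaussian vectors equals their first canonical correlation [Kolmogorov and Rozanov (1960)]. This is at most the norm of their cross-covariance divided by the smallest eigenvalue of $\Sigma_0$, which proves the claim.

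Sum the claim against the coefficients, using the second part of (13). The first two bounds allow us to pass from $\operatorname{Cov}$ to $\operatorname{Cov}_n$. $\square$

LEMMA 4. *The arrays $f_a-F_a$, $G_a-F_a$ and, uniformly in $j$, $s_{aj}-\dot\ell^0_{aj}$ are local of size $\varepsilon$. The arrays $\delta_a$ and $(H^{-1})_{aa}$ are local of size $1/p$.*

PROOF. Put $e=f-F$ and $A_{ak}=p^{-1}L_a^{(k)}(\lambda,F_a)$. By (A2), a fixed power of $\varepsilon$ is smaller than $(np)^{-3}$. All Taylor and geometric expansions below can therefore be stopped at a fixed order. Expansion in $u$ shows that each $A_{ak}$ is local of size 1, and that $A_{a1}$ and $A_{a2}+I_a$ are local of size $\varepsilon$.

Equation (7), Lemma 1 and the mean value theorem give $e\prec\varepsilon$. Expanding (7) then gives, up to $O_\prec((np)^{-3})$,
$$e_a=v_a\Big\{A_{a1}+(A_{a2}+I_a)e_a+\sum_{k=2}^{k_0}A_{a,k+1}\frac{e_a^k}{k!}+\frac{(\eta-\Omega F-\Omega e)_a+\chi g_a}{p}\Big\}.\tag{14}$$

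Suppose that $e$ is within $O_\prec(x)$ of $\mathcal L(\varepsilon)$, where $(np)^{-3}\le x\le\varepsilon$. This is true for $x=\varepsilon$. Then $1-v_aD_a/p$ is within $O_\prec(x)$ of $\mathcal L(\varepsilon)$. By a geometric series, $p/D_a$ is within $O_\prec(x)$ of $\mathcal L(1)$.

By (8), the same holds for $p(H^{-1})_{aa}$, and hence for $g_a$. Indeed, a diagonal entry of a term in (8) is a sum over closed paths starting at $a$. Its coefficient sums in (13) are at most those for all paths starting at $a$, with absolute values taken throughout. The closure properties bound the latter.

On the right-hand side of (14), every occurrence of $e$ or $g$ is multiplied by a factor $O_\prec(\varepsilon)$. Hence $e$ is within $O_\prec(\varepsilon x+(np)^{-3})$ of $\mathcal L(\varepsilon)$. A fixed number of repetitions proves the assertion for $e$. The other assertions follow from (8), (9) and the closure properties. $\square$

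Let $\bar\delta=P_n\delta$ at $\hat\theta$. By definition,
$$\Gamma=\operatorname{Cov}_n(G)-\operatorname{Cov}_n(\delta)+P_nH^{-1}-\bar\delta\bar\delta^\top.$$
Formula (8) gives $(H^{-1})_{ab}\prec p^{-1}V_{ab}+(np)^{-3}$ for $k$ large enough. Lemmas 3 and 4 therefore yield
$$\Gamma=\operatorname{Cov}_n(F)-\bar\delta\bar\delta^\top+\Xi,\qquad\Xi_{ab}\prec\varepsilon(n^{-1/2}+V_{ab}).\tag{15}$$
For $\chi=1$ we have $\bar\delta=0$. For $\chi=0$, Lemma 1 gives $\delta_a=L_a'''/(2D_a^2)+O_\prec(p^{-2})$. Thus $p\delta_a=\frac12\kappa_av_a^2+O_\prec(\varepsilon)$, and averaging gives
$$p\bar\delta=d+O_\prec(\varepsilon).\tag{16}$$

**S.5. Proof of Proposition 1.** The first assertion is Lemma 2. Put $S=\operatorname{Cov}_n(F)+\Xi$. Then
$$\|S-\Sigma_0\|_\infty\prec p^{-1/2}+mn^{-1/2},\qquad\bar G-\mu_0\prec\varepsilon.$$
In particular, $\|S^{-1}\|_\infty$ is bounded.

*Parts* (i) *and* (iii). In case (i), $\Sigma_0-p^{-2}dd^\top\succeq(1-\tau)\Sigma_0$, and
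$$(\Sigma_0-p^{-2}dd^\top)^{-1}=\Omega_0+\frac{\Omega_0dd^\top\Omega_0}{p^2(1-\tau)}$$
has bounded row sums. By (16), $\|\bar\delta\bar\delta^\top-p^{-2}dd^\top\|_\infty\prec\varepsilon$. In case (iii), $\Gamma=S$.

In both cases $\Gamma$ is positive definite, and $\|\Gamma\|_\infty$ and $\|\Gamma^{-1}\|_\infty$ are bounded. The unique unconstrained maximizer $(\Gamma^{-1}\bar G,\Gamma^{-1})$ of $Q$ thus satisfies the constraints strictly. By (10),
$$\hat\mu=\bar G,\qquad\hat\Sigma=\Gamma,\tag{17}$$
which proves both parts.

By Lemma 2, the constraints $\hat\lambda_{aj}\in\Lambda$ are also slack. The criterion is invariant under an affine change of each factor, and a small violation of (2) can be undone by a small such change. Hence $\hat\theta$ is an unconstrained local maximizer, and in both cases
$$P_ns_{aj}=0\qquad\text{for all }a,j.\tag{18}$$

*Part* (ii). Let $x=p\bar\delta$. By (16), $|x|_\infty\le C$ and $|x|^2\ge cm$, and $\bar\tau=x^\top S^{-1}x/p^2$ satisfies $\bar\tau/\tau\to1$. Fix $\gamma\in(0,1)$. Then $t=(1-\gamma)/\bar\tau$ lies in $(0,1)$ with probability tending to one. Define
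$$\Sigma_t=S-\frac{t\,xx^\top}{p^2},\qquad\Omega_t=\Sigma_t^{-1}=S^{-1}+\frac{1-\gamma}{\gamma}\,\frac{S^{-1}xx^\top S^{-1}}{x^\top S^{-1}x}.$$
With constants independent of $\gamma$,
$$\gamma S\preceq\Sigma_t\preceq S,\qquad\|\Omega_t\|_\infty\le C/\gamma,\qquad x^\top\Omega_tx\ge cm/\gamma.$$

The point $(\Omega_t\bar G,\Omega_t)$ is thus feasible for large $p$. Since $\Gamma=\Sigma_t-(1-t)xx^\top/p^2$, (10) gives
$$0\le\sum_{k=1}^m(y_k-1-\log y_k)\le\frac{1-t}{p^2}\,(x^\top\hat\Omega x-x^\top\Omega_tx),\tag{19}$$
where the $y_k$ are the eigenvalues of $\Sigma_t^{1/2}\hat\Omega\Sigma_t^{1/2}$. In particular, $x^\top\hat\Omega x\ge cm/\gamma$.

It remains to pass from covariances to correlations. The right-hand side of (19) is $O_\prec(m/p^2)$. The $y_k$ lie in $[c\gamma/\log p,\ C\log p]$, and on this interval $(1/y-1)^2\prec y-1-\log y$. The squared Frobenius norm of $\hat\Sigma-\Sigma_t$ is therefore $O_\prec(m/p^2)$. Also, $\Sigma_{t,aa}=\sigma_a^2+o(1)$ uniformly. Hence $\hat\Sigma_{aa}\ge\sigma_a^2/2$ for all but $O_\prec(m/p^2)$ indices.

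Obtain $x^\circ$ from $x$ by setting the exceptional coordinates to zero. Then
$$x^{\circ\top}\hat\Omega x^\circ=x^\top\hat\Omega x+O_\prec(m/p)\ge cm/(2\gamma).$$
The vector $z_a=x_a^\circ/\hat\Sigma_{aa}^{1/2}$ satisfies $|z|^2\le Cm$ and $z^\top\hat R^{-1}z=x^{\circ\top}\hat\Omega x^\circ$. The smallest eigenvalue of $\hat R$ is thus at most $C\gamma$. As $\gamma$ is arbitrary, (ii) follows.

*The last assertion.* In case (i), $\hat R-R_0$ equals $-p^{-2}(d_ad_b/(\sigma_a\sigma_b))_{a,b}$ up to a matrix whose norm tends to zero in probability. The leading matrix has spectral norm of exact order $\tau$. This gives consistency when $m=o(p^2)$.

If $|d|^2\ge cm$ and $m/p^2\not\to0$, take a subsequence along which $\tau$ has a limit in $(0,\infty]$. A limit below 1 gives inconsistency by the preceding formula. Any other limit gives inconsistency by (ii), because the eigenvalues of $R_0$ are bounded below. $\square$

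**S.6. Expectations of the estimating functions.** In this section, derivatives of $\ell_{aj}$ without arguments are taken at $(\lambda^0_{aj},F_a)$. Put $\psi_{aj}(F_a)=E[\dot\ell'_{aj}\mid F]$. For $z=(z_1,\dots,z_p)\in(\mathbb R^q)^p$, define
$$t_a(z)=v_a\,p^{-1}\sum_k\psi_{ak}^\top z_k,\qquad(J_az)_j=N_{aj}z_j-E[\psi_{aj}t_a(z)].$$
The operator $J_a$ is the information after profiling out the factor. A similar Schur complement appears in Cui and Xu (2026).

LEMMA 5. *Let $\bar z_1$ and $\bar z_q$ be the averages over $j$ of the first and last coordinates of $z_j$. Then*
$$|z|_\infty\le C(|J_az|_\infty+|\bar z_1|+|\bar z_q|).$$

PROOF. Drop the index $a$. Since $J$ is bounded in the maximum norm, we may subtract the two averages and assume that they vanish.

The information of one response about its $q-1$ linear predictors is uniformly positive definite when $|F|\le1$. The information identities therefore give
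$$\begin{aligned}p^{-1}\sum_jz_j^\top(Jz)_j&=p^{-1}\sum_jE\{z_j^\top\dot\ell_j+t(z)\ell_j'\}^2\\&\ge c\,p^{-1}\sum_j\sum_{s<q}E\big[1_{\{|F|\le1\}}\{z_{js}+z_{jq}F+\beta_j^0t(z)\}^2\big].\end{aligned}$$
For $s=1$, the last expression in braces has average $t(z)$ over $j$. The quadratic form thus dominates a multiple of $E[1_{\{|F|\le1\}}t(z)^2]$. By the triangle inequality, it then dominates a multiple of $p^{-1}\sum_j|z_j|^2$.

It follows that $(p^{-1}\sum_j|z_j|^2)^{1/2}\le C|Jz|_\infty$. The identity $N_jz_j=(Jz)_j+E[\psi_jt(z)]$ completes the proof. $\square$

LEMMA 6. *For $\theta\in\Theta_1$, let $\Delta=|\mu-\mu_0|_\infty+|\Sigma-\Sigma_0|_\infty$. Up to errors $O_\prec(\varepsilon|u|_\infty+\Delta/p+p^{-2})$,*
$$Ps_{aj}=-(J_au_a)_j,\qquad P(G_a-F_a)=Et_a(u_a),$$
$$P(M_{ab}-F_aF_b)=E[t_a(u_a)F_b+F_at_b(u_b)].$$

PROOF. *Step 1: equations common to both estimators.* On $\mathcal G$, with all functions evaluated at $(\lambda,G)$,
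$$L_a'+(\eta-\Omega G)_a+\frac{L_a'''}{2D_a}\prec p^{-1},\tag{20}$$
$$s_{aj}=\dot\ell_{aj}(G_a)+\frac{\dot\ell_{aj}''(G_a)}{2D_a}+O_\prec(p^{-2}),\qquad M_{ab}=G_aG_b+\frac{1_{\{a=b\}}}{D_a}+O_\prec(p^{-2}).\tag{21}$$
For $\chi=1$ these follow from (7), (9) and Lemma 1. For $\chi=0$, use also $\delta\prec1/p$ and $\nabla_fh(\theta,G)=-H\delta+O_\prec(1/p)=-g+O_\prec(1/p)$.

*Step 2: dependence on $u$.* Mark with a circle the quantities at $(\lambda^0,\eta,\Omega)$. Subtract the two versions of (20), divide by $p$, and apply the mean value theorem. All intermediate points are within $O_\prec(\varepsilon)$ of $(\lambda^0,F)$. With $U_a=v_ap^{-1}\sum_k\dot\ell_{ak}^{\prime\top}u_{ak}$, we get
$$G_a-G_a^\circ=U_a+O_\prec(\varepsilon|u|_\infty+\varepsilon|G-G^\circ|_\infty+p^{-2}).$$
Thus $G-G^\circ\prec|u|_\infty+p^{-2}$. By (21), up to $O_\prec(\varepsilon|u|_\infty+p^{-2})$,
$$G_a-G_a^\circ=U_a,\qquad s_{aj}-s^\circ_{aj}=\ddot\ell_{aj}u_{aj}+\dot\ell'_{aj}U_a,\qquad M_{ab}-M^\circ_{ab}=U_aF_b+F_aU_b.$$
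Conditional independence gives $E[U_a\mid F]=t_a(u_a)$ and $E[\dot\ell'_{aj}U_a\mid F]=\psi_{aj}t_a(u_a)+O_\prec(|u|_\infty/p)$. These produce the stated main terms. It remains to treat $u=0$.

*Step 3: conditional expansions at $u=0$.* This is a bias calculation of the kind made by Cox and Snell (1968). Fix $F$ with $|F|_\infty\le T$, and put $w=\eta-\Omega F$ and $e=G-F$. Here $e\prec p^{-1/2}$ by (20).

Call a term *odd* if it is a linear combination of products of three $\xi$'s and of terms $\xi/p$, where the coefficients depend only on $(F,\theta)$ and have total absolute value $O_\prec(1)$. Expand (20) about $F$ and substitute the result into itself twice. This gives
$$e_a=v_a\xi_{a1}+v_a^2\xi_{a1}\xi_{a2}+\tfrac12\kappa_av_a^3\xi_{a1}^2+\frac{\frac12\kappa_av_a^2+v_aw_a}{p}+\text{odd}+O_\prec(p^{-2}).$$
Up to odd terms and $O_\prec(p^{-2})$, we also have $e_ae_b=v_av_b\xi_{a1}\xi_{b1}$ and $1/D_a=v_a/p$, while $e_a^3$ and $e_a/p$ vanish.

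Let $\phi\prec1$ be a function of $F$ and of a single response $Z_{aj}$, and write $E_F$ for expectation given $F$. Each $\xi$ is an average of $p$ independent, centered and bounded variables. In a product of three such averages with $\phi$, only $O(p)$ of the $p^3$ terms can have nonzero expectation. Also, $E_F[\phi\,\xi]\prec1/p$. Hence $E_F[\phi\cdot\text{odd}]\prec p^{-2}$. In the same way,
$$E_F[\phi\,\xi_{a1}]=p^{-1}E_F[\phi\,\ell'_{aj}],\qquad E_F[\phi\,\xi_{ak}\xi_{al}]=E_F\phi\;E_F[\xi_{ak}\xi_{al}]+O_\prec(p^{-2}).$$

The information identity gives $E_F\xi_{a1}^2=I_a/p$. Differentiating the definition of $I_a$ gives $E_F[\xi_{a1}\xi_{a2}]=-(I_a'+\kappa_a)/p$. The terms in $\kappa_a$ therefore cancel. Up to $O_\prec(p^{-2})$, with the left-hand sides restricted to $\mathcal G$,
$$E_F[\phi e_a]=\frac{(v_a'+v_aw_a)E_F\phi+v_aE_F[\phi\ell'_{aj}]}{p},\qquad E_F[\phi e_a^2]=E_F[\phi/D_a]=\frac{v_aE_F\phi}{p},$$
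and $E_F[e_ae_b]=0$ for $a\ne b$.

For a function $\varphi$ of $F$, let $\mathcal S_a\varphi=\partial_a(v_a\varphi)+v_aw_a\varphi$. Insert the last formulas in (21), and use $\psi_{aj}'=E_F[\dot\ell''_{aj}+\dot\ell'_{aj}\ell'_{aj}]$. Up to $O_\prec(p^{-2})$, we obtain
$$E_Fs_{aj}=\frac{\mathcal S_a\psi_{aj}}{p},\qquad E_Fe_a=\frac{\mathcal S_a1}{p},\qquad E_F[M_{ab}-F_aF_b]=\frac{\mathcal S_aF_b+\mathcal S_bF_a}{p}.$$

*Step 4: integration over $F$.* Gaussian integration by parts gives
$$E\mathcal S_a\varphi=\{\Omega(\mu-\mu_0)\}_a\,E[v_a\varphi]+\{\Omega(\Sigma-\Sigma_0)E\nabla(v_a\varphi)\}_a.$$
In each case above, $v_a\varphi$ depends on at most two coordinates, and both it and its gradient have bounded expectation. Hence $E\mathcal S_a\varphi\prec\Delta$. $\square$

**S.7. Proof of Proposition 2.** Note that $\varrho=\varepsilon n^{-1/2}+p^{-2}$. Let $y_{aj}=N_{aj}^{-1}P_n\dot\ell^0_{aj}$, so that $y\prec n^{-1/2}$. Equation (18) and Lemmas 3, 4 and 6 give, at $\hat\theta$,
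$$(J_au_a)_j=N_{aj}y_{aj}+O_\prec(\varrho+\varepsilon|u|_\infty+\Delta/p).$$

Given the factors, the $np$ scores that make up $y_a$ are independent and centered. By Hoeffding's inequality, any polynomial number of averages over $j$ of the $y_{aj}$, with bounded deterministic weights, are simultaneously $O_\prec((np)^{-1/2})$. This applies to the two averages in Lemma 5. It also applies to $E[\psi_{aj}t_a(y_a)]$, $Et_a(y_a)$ and $E[t_a(y_a)F_b]$, where $y$ is held fixed in the expectations.

Apply Lemma 5 to $u_a-y_a$ and absorb the term $\varepsilon|u-y|_\infty$. We get
$$u-y\prec\varrho+\Delta/p.$$

By (17), $\hat\mu=P_nG$ and $\hat\Sigma+\hat\mu\hat\mu^\top=P_nM$. The off-diagonal entries of $H^{-1}$ are $O_\prec(p^{-2})$. Lemmas 3 and 4 therefore show that $(P_n-P)(G-F)$ and $(P_n-P)(M-FF^\top)$ are $O_\prec(\varrho)$. Lemma 6 now gives
$$|\hat\mu-P_nF|_\infty+|\hat\Sigma-\operatorname{Cov}_n(F)|_\infty\prec\varrho+\Delta/p.$$
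It follows that $\Delta\prec n^{-1/2}+\varrho+\Delta/p$, and hence that $\Delta/p\prec\varrho$. Since the variances are bounded below, this proves (4).

If $n\le p^{4-\nu}$, then (A2) gives $m=o(p^2)$, so the conditions of Proposition 1(i) hold. Also, $\sqrt n\varrho\le p^{-c}$. The limit laws are therefore those of $r_{ab}$ and $y_{aj}$. They follow from Lyapunov's theorem and the delta method, since $|\rho_{ab}^0|$ is bounded away from 1 by (A1). $\square$

**S.8. Proof of Proposition 3.** In the cases considered, (17) holds. Let $\zeta$ be the largest value of $|\hat\Sigma_{ab}|$ on $\mathcal A\times\mathcal B$. Let $K$ be the diagonal matrix with entries 1 on $\mathcal A$ and $-1$ on $\mathcal B$. The identity
$$\hat\Omega-K\hat\Omega K=\hat\Omega\,(K\hat\Sigma K-\hat\Sigma)\,K\hat\Omega K$$
shows that the entries of $W$ on $\mathcal A\times\mathcal B$ are $O_\prec(\zeta)$.

Split each factor $W$ in $V$ into its block diagonal part and its cross part. As $\Sigma_0$ is block diagonal, every product that contributes to $V_{ab}$ on $\mathcal A\times\mathcal B$ contains a cross part. The other factors have row and column sums $O_\prec(1)$. Hence $V_{ab}\prec\zeta$ there, and (15) gives
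$$\hat\Sigma_{ab}=\operatorname{Cov}_n(F_a,F_b)-\bar\delta_a\bar\delta_b+O_\prec(\varepsilon n^{-1/2}+\varepsilon\zeta).$$

Taking the maximum yields $\zeta\prec n^{-1/2}+(1-\chi)p^{-2}$. Substitute this bound, together with (16) if $\chi=0$ or $\bar\delta=0$ if $\chi=1$. Finally, divide by $(\hat\Sigma_{aa}\hat\Sigma_{bb})^{1/2}$. Both $\hat\Sigma_{aa}$ and the sample variance of $F_a$ equal $\sigma_a^2+O_\prec(\varepsilon)$, so both expansions follow. The limit law follows from $\sqrt n\,r_{ab}\xrightarrow{d}N(0,1)$. $\square$
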